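\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\fm}{\mathfrak m}

\title{Non-parabolic multifractality exponents of high moments\\ in critical random matrices of large bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find in closed form the leading asymptotics of the anomalous dimensions of disorder-averaged wave-function moments whose order is comparable to the large bandwidth $W$. The results are proved for the Gaussian matrices themselves, in the orthogonal and unitary classes. For the critical ultrametric ensemble we treat every branching number and every bulk energy, and the system size tends to infinity at fixed large $W$. For the critical power-law banded ensemble we treat the band centre, and $W\to\infty$ is taken first. The spectra are non-parabolic, and no change of the coupling constant maps one onto another. For the power-law and binary ultrametric models, the quartic coefficients are $\pi^2/24$ and $\frac{25}{24}\log^22$. Their counterparts in $\sigma$-model perturbation theory had been estimated numerically.
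\end{abstract}

\section{Introduction}

At an Anderson transition the moments of a wave-function scale with a continuum of different exponents \cite{EM}. Consider an $L\times L$ random matrix of bandwidth $W$, with eigenvalues $E_n$ and normalized eigenvectors $\psi_n$. Divide the sites into $R=L/W$ boxes of $W$ consecutive sites, and define $\Delta_q(R)$ for $q\ge1$ by
\begin{equation}\label{Iq}
I_q=\frac1L\,\E\sum_n\delta(E-E_n)\sum_{\rm boxes}\Bigl(\sum_{x\in\rm box}|\psi_n(x)|^2\Bigr)^q=R^{\,1-q-\Delta_q(R)} .
\end{equation}
The anomalous dimension $\Delta_q$ is the limit of $\Delta_q(R)$ as $L\to\infty$ at fixed $W$. We write $\Delta_q^\pm$ for the upper and lower limits. Using single sites instead of boxes multiplies $I_q$ by a factor between $W^{1-q}$ and $1$, so it does not affect $\Delta_q^\pm$.

Most analytical knowledge of $\Delta_q$ is perturbative, beginning with Wegner's expansion in $2+\epsilon$ dimensions \cite{W}. For critical power-law banded random matrices (PLBRM) \cite{MFDQS}, the non-linear $\sigma$-model gives the parabola $\Delta_q\approx gq(1-q)$ \cite{ME}. Here $g=t/\beta$ is of order $1/W$, $t$ is the $\sigma$-model coupling, and $\beta=1,2$ labels the orthogonal and unitary classes. Expansions for other critical ensembles are given in \cite{BG}.

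The closest work to ours is that of Rushkin, Ossipov and Fyodorov \cite{ROF}. They continued the $\sigma$-model expansion for PLBRM and for the orbital version of the ultrametric ensemble of \cite{FOR}. For $\beta=2$ they found the first non-parabolic term and fitted its coefficient numerically:
\begin{equation}\label{rof}
\Delta_q^{\text{non-par}}\approx y\,t^3q^2(1-q)^2,\qquad y_{\rm plbrm}=0.407\pm0.004,\qquad y_{\rm ultra}=0.486\pm0.008 .
\end{equation}
They concluded that the spectrum depends on the model. On the rigorous side, von Soosten and Warzel treated the ultrametric ensemble away from criticality \cite{vSW}. Fan, Yang and Yin proved lower bounds on the localization length of power-law matrices \cite{FYY}. These results do not determine critical exponents.

Two questions arise from (\ref{rof}). Which function has this as its first non-parabolic term? And is the model dependence a property of the random matrices, rather than of a formal series?

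We answer them in the regime where $gq$ is of order one. The result is
\begin{equation}\label{main}
\Delta_q\simeq-\frac1g\,\Phi^*(gq),\qquad \Phi^*(\kappa)=\max_{0\le a<1}\,[\kappa a-\Phi(a)],
\end{equation}
where, for PLBRM and for the ultrametric ensemble with branching number $p$,
\begin{equation}\label{Phi}
\Phi_{\rm pl}(a)=\frac a{2\pi}\tan\frac{\pi a}2,\qquad
\Phi_p(a)=\frac{(p-1)^2}{2\log^2p}\;\frac{\cosh(a\log p)-1}{p^2+1-2p\cosh(a\log p)} .
\end{equation}
For the ultrametric ensemble, (\ref{main}) holds for $\Delta_q^\pm$ with an error $O(gq)$. This is proved at all bulk energies, for fixed large $W$ and bounded $gq$ (Theorem \ref{thmU}). For PLBRM it holds at $E=0$ when $W\to\infty$ is taken before $R\to\infty$ (Theorem \ref{thmP}). The quartic coefficients of $\Phi^*$, in the normalization of (\ref{rof}), are
\[
y_{\rm pl}=\frac{\pi^2}{24}=0.4112\ldots,\qquad y_{2}=\frac{25}{24}\log^22=0.50047\ldots
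\]
We also deduce that, at large bandwidths, ultrametric ensembles with different $p$ have different spectra, however the bandwidths are matched.

One can guess (\ref{Phi}) by evaluating the $\sigma$-model action on a logarithmic profile, in the manner of the saddle-point method of \cite{MK,FE}. The proofs do not use the $\sigma$-model.

\section{Wave-function moments and a determinant of the Green function}\label{secdet}

Both ensembles consist of real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices $H$ with independent centred Gaussian entries. The variances are $S_{xy}$, doubled on the diagonal if $\beta=1$. They satisfy $S_{xy}\le C/W$ everywhere and $S_{xy}\ge c/W$ inside each box. The lower bound also holds among the first $KW$ sites, with $c$ depending on $K$. A GOE or GUE matrix of size $N$ is normalized to have off-diagonal variance $1/N$.

We use two standard tools. The first is Gaussian concentration. For a function $f$ of independent standard Gaussians,
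\begin{equation}\label{conc}
\|f-\E f\|_s\le C\sqrt s\,\|\nabla f\|_s\quad(s\ge2),\qquad \E e^{f-\E f}\le e^{\sup|\nabla f|^2/2}\quad(f\text{ real}).
\end{equation}
The second is the Wegner estimate \cite[Theorem 2]{PSSS}. Let $M$ be the sum of a fixed $N\times N$ real symmetric (Hermitian) matrix and a block-diagonal matrix with independent GOE (GUE) blocks of any sizes. Then the mean number of eigenvalues of $M$ in an interval $I$ is at most $CN|I|$. Consequently
\begin{equation}\label{weg}
\E\log\det(1+\eta^2M^{-2})\le CN\eta .
\end{equation}
By conditioning and rescaling, (\ref{weg}) applies to $M=H-E$.

Let $\Lambda=\{1,\dots,r\}$ and $G(z)=(H-z)^{-1}$. A subscript $\Lambda$ denotes the $\Lambda\times\Lambda$ block. Put
\[
\cL(z)=\log\det\,(\im G(z))_\Lambda,\qquad Y=(G(E)_\Lambda)^{-1}.
\]
The next lemma trades a high positive moment of $\psi$ for a low negative moment of $e^{\cL}$. It is a finite-size counterpart of the Weyl symmetry of $\sigma$-model exponents \cite{GMZ}. The proof uses a Kac--Rice formula for eigenpairs; see \cite{FSS} for a recent use of such a formula.

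\begin{lemma}\label{transfer}
Let $W/K\le r\le KW$, $q=1+\beta r/2$, $R\ge2K$ and $z=E+i/R$.

(a) $I_q\le e^{CW}R^{1-q}\,\E e^{-\beta\cL(z)/2}$.

(b) Suppose that with probability at least $3/4$ both $\cL(z)\le\cL_*$ and $|\det(Y+i)|\le e^{\Gamma W}$. Then $I_q\ge e^{-CW}R^{1-q-\epsilon W}e^{-\beta\cL_*/2}$ for each $\epsilon>0$.

For a given ensemble, $C$ depends only on $K$ in (a), and only on $K,\Gamma,\epsilon$ in (b).
\end{lemma}

\begin{proof}
The average $\E\sum_n\delta(E-E_n)(\cdots)$ means integration against the Gaussian density over the hypersurface $\det(H-E)=0$, with the Hilbert--Schmidt surface measure. Let $J_q=\E\sum_n\delta(E-E_n)\|1_\Lambda\psi_n\|^{2q}$. A box and $\Lambda$ can each be covered by $K+1$ images of the other under symmetries of the ensemble. Hence $I_q=e^{O(W)}J_q$.

Write $H=\left(\begin{smallmatrix}V+V_1&B^*\\B&H'\end{smallmatrix}\right)$. Here $V$ is a multiple of an $r\times r$ GOE or GUE matrix, has off-diagonal variance $c/W$, and is independent of the rest. Set
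\[
\Sigma=E-V_1+B^*(H'-E)^{-1}B,\qquad \Sigma'=1+B^*(H'-E)^{-2}B .
\]
Then $Y=V-\Sigma$ and $(G(E)^2)_\Lambda=Y^{-1}\Sigma'Y^{-1}$. An eigenvector at energy $E$ corresponds to a unit vector $u$ with $Vu=\Sigma u$, and $\|1_\Lambda\psi\|^{-2}=\langle u,\Sigma'u\rangle$. The gradient of the eigenvalue with respect to $V$ has norm $\|1_\Lambda\psi\|^2$. Parametrize a singular $Y$ by its null vector $u$ and its compression to $u^\perp$. The coarea formula gives, for every $q\geq1$,
\begin{gather}
J_q=\E\int\langle u,\Sigma'u\rangle^{1-q}k(u)\,du,\label{KR}\\
k(u)=c_r\exp\Bigl[-\frac{\beta W}{4c}\bigl(2\|\Sigma u\|^2-\langle u,\Sigma u\rangle^2\bigr)\Bigr]\,\E_V\bigl|\det(V-\Sigma)_{u^\perp}\bigr|^\beta .\notag
\end{gather}
Here $du$ is the uniform probability measure on the sphere. The constant $c_r$ collects the volume of the sphere and the Gaussian normalization of one column, so $c_r=(W/r)^{\beta r/2}e^{O(W)}=e^{O(W)}$. We note for later use that the case $r=q=1$ of (\ref{KR}) gives $I_1\le C\sqrt W$.

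For $T>0$ and for self-adjoint $M$,
\begin{equation}\label{two}
\int\langle u,Tu\rangle^{-\beta r/2}du=(\det T)^{-\beta/2},\qquad \E_V|\det(V-M)|^\beta=e^{O(W)}|\det(M+i)|^\beta .
\end{equation}
The first formula is a Gaussian integral in polar coordinates. For the second, $|\det(V-M+i)|$ and $|\det(M+i)|$ differ by a factor of at most $(1+\|V\|)^r$. This gives the upper bound. Together with Jensen's inequality and (\ref{weg}) at $\eta=1$, it also gives the lower bound. The second formula holds on $u^\perp$ too, so
\begin{equation}\label{kb}
e^{-CW(1+\|\Sigma u\|^2)}\le k(u)\le e^{CW}|\det(\Sigma+i)|^\beta\le e^{C'W}\E_V|\det Y|^\beta .
\end{equation}
Thus $J_q\le e^{CW}\E[\det(G(E)^2)_\Lambda]^{-\beta/2}$. Since $G(E)^2\ge R\im G(z)$, part (a) follows.

For (b) we may assume $\cL_*\le r\log R$, since $\cL\le r\log R$ always. We have $G(E)^2=G(z)^*MG(z)$ with $M=1+R^{-2}(H-E)^{-2}\ge1$. Therefore $\det\Sigma'\le(\det Y)^2R^re^{\cL}\det M$. By (\ref{weg}) and the hypothesis, with probability at least $1/2$,
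\[
\det\Sigma'\le e^{CW}R^re^{\cL_*},\qquad|\det(\Sigma+i)|\le e^{CW}.
\]
On this event let $\Sigma_>$ be the part of $\Sigma$ with eigenvalues of modulus above a constant $C_1$. For large $C_1$ its rank $d$ satisfies $3d\le\min(r,\epsilon W)$. Put $T=\Sigma'+R^3\Sigma_>^2$. Since $\Sigma'\ge1$,
\[
\det T\le e^{CW}R^{r+3d}e^{\cL_*}\le(CR^3)^r .
\]
The set where $\langle u,Tu\rangle\ge4(\det T)^{1/r}$ contributes at most half of the first integral in (\ref{two}). Off this set $\|\Sigma_>u\|\le C$, so $k(u)\ge e^{-CW}$ by (\ref{kb}). Using $\Sigma'\le T$ in (\ref{KR}) now gives (b).
\end{proof}

The advantage of $\cL$ is that its evolution under matrix Brownian motion involves, up to a small error, only its own gradient and the trace of $G$. Write $\eta=\im z$, and let $\partial_1,\partial_2$ be the derivatives in $\re z$ and $\eta$.

\begin{lemma}\label{deriv}
Let $H$ be any $N\times N$ self-adjoint matrix and $m=N^{-1}\Tr G$.

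(a) $|\partial_1\cL|,|\partial_2\cL|\le r/\eta$ and $\partial_2\cL\ge-N\im m$.

(b) Each derivative of $\cL$ of order $j\ge0$ in $z,\bar z$ is Lipschitz in $H$, for the Hilbert--Schmidt norm, with constant $C_j\sqrt r\,\eta^{-j-1}$.

(c) If $D_V$ is the derivative in the direction of a GOE or GUE matrix $V$, then
\[
\tfrac12\E_VD_V^2\cL=\re m\,\partial_1\cL+\im m\,\partial_2\cL+\frac{(\partial_2\cL)^2-(\partial_1\cL)^2-r^2/\eta^2}{4N}+O\Bigl(\frac r{N\eta^2}\Bigr).
\]
\end{lemma}

\begin{proof}
We have $\cL=r\log\eta+\log\det(G^*G)_\Lambda$. Let $\Pi$ be the orthogonal projection onto the span of the first $r$ columns of $G$, and let $\varpi=\Tr\Pi G$. Then
\begin{gather*}
D_V\cL=-2\re\Tr\Pi GV,\qquad D_V\Pi=-(1-\Pi)GV\Pi-\Pi VG^*(1-\Pi),\\
\partial_1\cL=2\re\varpi,\qquad\partial_2\cL=r/\eta-2\im\varpi,\qquad\partial_z\Pi=(1-\Pi)G\Pi .
\end{gather*}
Part (a) follows from $\|\re G\|\le1/(2\eta)$ and $0\le\im\varpi\le\min(r/\eta,N\im m)$. Each gradient in (b) is a sum of products of projections and $j+1$ resolvents, and every product contains the rank-$r$ factor $\Pi$. This proves (b). Finally,
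\[
\tfrac12D_V^2\cL=\re\Tr\bigl[(1-\Pi)GV\Pi GV+\Pi VG^*(1-\Pi)GV+\Pi GVGV\bigr].
\]
Use $N\,\E\Tr(PVQV)=\Tr P\Tr Q+1_{\beta=1}\Tr PQ^T$. The transposed terms give the error in (c). The others give
\[
2\re(m\varpi)-\re\varpi^2/N+(r/\eta)(\im m-\im\varpi/N),
\]
which equals the stated expression.
\end{proof}

\section{Critical power-law banded ensemble}\label{secP}

The sites form the ring $\mathbb Z/L\mathbb Z$, with periodic distance $|x-y|$, and
\[
S_{xy}\propto\frac1{1+|x-y|^2/W^2},\qquad\sum_yS_{xy}=1,\qquad t=\frac1{2\pi W},\qquad g=\frac t\beta .
\]
In this section $E=0$, $\eta=1/R$ and $\cL=\cL(i\eta)$. We let $W\to\infty$ with $R$ fixed and $r/W\to\gamma>0$. Outside Lemma \ref{equiv}, constants do not depend on $R$, provided $W$ is large enough given $R$.

By Lemma \ref{deriv}(b) and (\ref{conc}), the variance of $\cL$ and $\log\E e^{-\beta(\cL-\E\cL)/2}$ stay bounded as $W\to\infty$. So we need only the mean of $\cL$. For sets of sites $I,J$ and positive diagonal matrices $\lambda,\mu$ on them, put
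\begin{gather*}
\mathcal D(I,J;\lambda,\mu)=\det\begin{pmatrix}\lambda&iH_{IJ}\\iH_{JI}&\mu\end{pmatrix},\\
\cF(v,w)=\sum_{x\in I,\,y\in J}S_{xy}e^{v_x+w_y}+\sum_{x\in I}(\lambda_xe^{v_x}-v_x-1)+\sum_{y\in J}(\mu_ye^{w_y}-w_y-1).
\end{gather*}
The following is a version of the deterministic equivalent of \cite{HLN}.

\begin{lemma}\label{equiv}
For fixed $R$ and weights in $[1/R,2]$, $\ \E\log\mathcal D=\min\cF+o(W)$.
\end{lemma}

\begin{proof}
Let $\cG$ be the inverse of the block matrix, and mark the indices of the second block by a bar. Then $\|\cG\|\le R$, the diagonal entries are positive, and every entry has variance $O(1/W)$. The off-diagonal blocks are odd in $H$, so they have mean zero. Gaussian integration by parts gives
\[
1=\lambda_x\E\cG_{xx}+\sum_{y\in J}S_{xy}\,\E[\cG_{xx}\cG_{\bar y\bar y}+\cG_{\bar xx}\cG_{\bar yy}]+O(1/W),
\]
where the second product is present only if $x,y\in I\cap J$. The same holds for the second block. Hence the point $e^{v_x}=\E\cG_{xx}$, $e^{w_y}=\E\cG_{\bar y\bar y}$ satisfies $\nabla\cF=O(1/W)$ in each coordinate. This point and the minimizer lie in a fixed cube, on which $\cF$ is uniformly convex. Their $\ell^1$ distance is therefore $O(1)$.

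Now replace $\lambda$ by $s\lambda$, with $1\le s\le s_0$. The $s$-derivatives of $\E\log\mathcal D$ and of $\min\cF$ are the values of $\sum\lambda_xe^{v_x}$ at these two points, so they differ by $O_{s_0}(1)$. At $s=s_0$ both quantities equal $\sum\log(s_0\lambda_x)+\sum\log\mu_y+O(W/s_0)$. Let $W\to\infty$ and then $s_0\to\infty$.
\end{proof}

Jacobi's identity for minors gives $e^{\cL}=\mathcal D(\Lambda^c,{\rm all};\eta,\eta)/\mathcal D({\rm all},{\rm all};\eta,\eta)$. Put $\phi(u)=e^u-1-u\ge0$, $\sigma_y=\sum_{x\in\Lambda}S_{xy}$, and
\[
\cW(v,w)=\sum_{x\notin\Lambda,\,y}S_{xy}\,\phi(v_x+w_y)+\eta\sum_{x\notin\Lambda}e^{v_x}+\eta\sum_ye^{w_y}.
\]
For the numerator, $\cF=\cW-\langle\sigma,w\rangle-L$. For the denominator, the same identity with $\Lambda=\emptyset$ gives $-L\le\min\cF\le-L+2W$. Thus
\begin{equation}\label{var}
\E\cL=\min\,[\cW-\langle\sigma,w\rangle]+O(W).
\end{equation}
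Note that $\sum\sigma_y=r$ and $\sum\sigma_y\log(1+|y|/W)\le CW$. An integration by parts shows that
\[
U(a):=\frac2\pi\int_{-\infty}^\infty(\cosh au-1)\frac{\cosh u}{\sinh^2u}\,du=2a\tan\frac{\pi a}2=4\pi\Phi_{\rm pl}(a).
\]
Fix $a\in(0,1)$ by $U'(a)=\gamma$. We claim that, as $W\to\infty$ and then $R\to\infty$,
\begin{equation}\label{meanP}
\frac{\E\cL}{W\log R}\longrightarrow U(a)-\gamma a=-4\pi\,\Phi_{\rm pl}^*\Bigl(\frac\gamma{4\pi}\Bigr).
\end{equation}

\emph{Upper bound.} Take $w_x=-v_x=a\log[R/(1+|x|/W)]$. Then $\langle\sigma,w\rangle=ra\log R+O(W)$, and the terms of $\cW$ containing $\eta$ are $O(W)$. The first term of $\cW$ is at most $\sum_{x,y}S_{xy}(\cosh(w_x-w_y)-1)$.

The sum over $y$ is always $O(W/(W+|x|))$, because $|x-y|\ge||x|-|y||$ and $a<1$. For $W\ll|x|\ll L$, substitute $y=\pm|x|e^u$ and use
\[
\frac{e^u}{(1-e^u)^2}+\frac{e^u}{(1+e^u)^2}=\frac{\cosh u}{\sinh^2u}.
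\]
By dominated convergence the sum over $y$ is then $(U(a)/2+o(1))W/|x|$. Summing over $x$ gives $(U(a)+o(1))W\log R$.

\emph{Lower bound.} Let $(v,w)$ be the minimizer, so that $e^{-w_y}=\eta+\sum_{x\notin\Lambda}S_{xy}e^{v_x}$. This implies
\begin{equation}\label{harn}
w_y\le\log R,\qquad|w_y-w_{y'}|\le C+2\log(1+|y-y'|/W).
\end{equation}
Hence $\langle\sigma,w\rangle=rw_0+O(W)$. Comparison with $v=w=0$ gives $\cW\le CW\log R$.

Fix a small $\delta>0$ and let $D=\lceil\delta^{-2}\rceil$. Consider the cells $e^{j\delta}\le|x|/W<e^{(j+1)\delta}$, $j_0\le j\le j_1$. Here $j_0$ is a large constant depending on $\delta$ and $\gamma$, and $j_1$ labels the last cell inside $|x|\le L/4$. Let $\bar v_j,\bar w_j$ be the averages over cell $j$. By (\ref{harn}), the first $2D$ cells have $\bar w_j=w_0+O_\delta(1)$.

The last $2D$ cells contain at least $c_\delta L$ sites each. The $\eta$-terms of $\cW$ and Jensen's inequality give $\bar v_j,\bar w_j\le\log\log R+C_\delta$ there. The terms with $|x-y|\le W$, together with (\ref{harn}) and $\phi(u)\ge-1-u$, give $\bar v_j+\bar w_j\ge-C_\delta$. So $|\bar w_j|\le\log\log R+C_\delta$ in these cells. By (\ref{harn}) it follows that $|w_0|\le3\log R$ for large $R$.

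Each cell has a positive and a negative half. Bound $S_{xy}$ below on each pair of halves by using their largest distance, and apply Jensen's inequality. This gives
\begin{gather*}
\frac\cW W\ge\sum_{j=j_0+D}^{j_1-D}\ \sum_{|d|\le D}c_d\,\phi(\bar v_j+\bar w_{j+d}),\\
c_d=\frac{2(1-\delta)}\pi\,e^{|d|\delta}(e^\delta-1)^2\Bigl[\frac1{(e^{(|d|+1)\delta}-1)^2}+\frac1{(e^{(|d|+1)\delta}+e^\delta)^2}\Bigr].
\end{gather*}
Let $\cU(a)=\sum_{|d|\le D}c_d(\cosh(a\delta d)-1)$. As $\delta\to0$, the Riemann sums $\cU/\delta$ and $\cU'/\delta$ tend to $U(a)$ and $U'(a)=\gamma$.

Put $u_d=-a\delta d$ for $d\ne0$ and $f_d=c_d(e^{u_d}-1)$, and choose $u_0$ so that $\sum f_d=0$. Since $c_0\ge1/2$ and $\cU=O(\delta)$, this is possible with $u_0=O(\delta)$. The tangent to $\phi$ at $u_d$ gives
\[
c_d\phi(u)\ge f_du-c_d(u_de^{u_d}-e^{u_d}+1).
\]
The subtracted constants sum over $d$ to $a\cU'-\cU+O(\delta^2)$. In the linear terms the $\bar v_j$ cancel and the $\bar w_j$ telescope. Since $\sum df_d=-\cU'/\delta$, we get
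\[
\frac\cW W\ge\frac{\cU'}\delta\,w_0-\frac{a\cU'-\cU+O(\delta^2)}\delta\,\log R-C_\delta\log\log R .
\]
Insert this in (\ref{var}), and let $W\to\infty$, $R\to\infty$ and $\delta\to0$, in that order. This proves (\ref{meanP}).

\emph{The hypothesis of Lemma \ref{transfer}(b).} We have $|\det(Y+i)|=|\det(H+i1_\Lambda)|/|\det H'|$. The numerator increases when $i\eta$ is added to the matrix, and its square then becomes $\mathcal D({\rm all},{\rm all};\eta+1_\Lambda,\eta+1_\Lambda)$. Taking $v=w=0$ bounds the mean logarithm of the latter by $-L+CW$.

For the denominator, (\ref{weg}) applies to $H'$ with blocks of sizes between $W$ and $2W$. It gives $\E\log(\det H')^2\ge\E\log\mathcal D(\Lambda^c,\Lambda^c;\eta,\eta)-CW$. The corresponding minimizer has $v=w$ and obeys (\ref{harn}). So $1\ge e^{v_x}\sum_{y\notin\Lambda}S_{xy}e^{v_y}\ge ce^{2v_x}$, that is, $v_x\le C$. Then $e^u\ge1+u$ gives
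\[
\min\cF\ge-\sum_{x\notin\Lambda}(1+\sigma_x+2\sigma_xv_x)\ge-L-CW .
\]
Thus the non-negative variable $\log|\det(Y+i)|$ has mean at most $CW$. By Markov's inequality, Lemma \ref{transfer}(b) applies with $\cL_*=\E\cL+W$ and with $\Gamma$ independent of $R$.

For $q=1+\beta r/2$ we have $gq\to\gamma/4\pi$. Other values of $q$ follow because $I_q$ decreases in $q$. Lemma \ref{transfer} and (\ref{meanP}) therefore prove the following.

\begin{theorem}\label{thmP}
Consider the critical PLBRM with $\beta\in\{1,2\}$ at $E=0$. For every $\kappa>0$, with $q=\kappa/g$,
\[
\lim_{R\to\infty}\ \limsup_{W\to\infty}\ \bigl|g\,\Delta_q(R)+\Phi_{\rm pl}^*(\kappa)\bigr|=0 .
\]
\end{theorem}

\section{Critical ultrametric model on a $p$-ary tree}\label{secU}

Fix an integer $p\ge2$, and put $\tau_k=p^{-k}$ and $N_k=Wp^k$. Let $V_k$ be a GOE or GUE matrix of size $N_k$. Define $H_0=\sqrt{1-\tau_1}\,V_0$ and
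\[
H_{k,\tau}=H_{k-1}^{(1)}\oplus\dots\oplus H_{k-1}^{(p)}+\sqrt{\tau_k-\tau}\;V_k\quad(\tau_{k+1}\le\tau\le\tau_k),\qquad H_k=H_{k,\tau_{k+1}} .
\]
The $H^{(i)}_{k-1}$ are copies of $H_{k-1}$, independent of each other and of $V_k$, and $H_{k-1}^{(1)}=H_{k-1}$. The ensemble is $H=H_n$, so $R=p^n$. Two sites whose smallest common block has size $N_k$ have $S_{xy}\propto p^{-2k}-p^{-2n-2}$. For $p=2$ this is the orbital model of \cite{ROF}, up to the finite-size term.

For $|E|\le E_0<2$ put
\[
\nu=\sqrt{1-E^2/4},\qquad\fm=-\frac E2+i\nu,\qquad t=\frac{p-1}{2W\nu^2\log p},\qquad g=\frac t\beta .
\]
We consider $1\le r\le KW$. Constants may depend on $p,E_0,K$. Only those written $C_W$ depend on $W$, and none depends on $n$. We call $[\tau_{k+1},\tau_k]$ stage $k$, and on it we write $N=N_k$ and $\E_k$ for the average over $V_k$. Note that $W/p\le N\tau\le W$. The use of Dyson Brownian motion for this ensemble goes back to \cite{vSW}.

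\medskip
\emph{The density of states at all scales.} Let $m(\zeta)=N^{-1}\Tr(H_{k,\tau}-E-\tau\zeta)^{-1}$. Put $\epsilon=\nu/100$ and $c_0=\epsilon\nu/(6p)$, and let $\varrho\ge4$ be a constant to be fixed later. Let $\mathbb H=\{\im\zeta\ge c_0\}$. Let $\cK$ and $\cK^+$ be its parts with $|\zeta|\le\varrho$ and $|\zeta|\le\varrho+1$. Define
\[
\cE_k=\sup_{\tau_{k+1}\le\tau\le\tau_k}\ \sup_{\zeta\in\cK}\ \E_k|m(\zeta)-\fm| .
\]

\begin{lemma}\label{law}
For each $\lambda>0$ and all large $W$ there is $k_1$, which may be taken arbitrarily large, such that $\E\exp\bigl(\lambda W\sum_{k=k_1}^n\cE_k\bigr)\le e^{C_\lambda n}$ for all $n\ge k_1$.
\end{lemma}

\begin{proof}
Let $m^0_\tau(\zeta)$ be the Stieltjes transform, at $E+\tau\zeta$, of the semicircle law of variance $1-\tau$. For $\tau\le1/2$ we have $|m^0_\tau|\le2$ and $m_\tau^0(\fm)=\fm$. Also $|\partial_\zeta m_\tau^0|\le C\sqrt\tau$ for $\im\zeta\ge c_0/p$. Put $u=m-m^0_\tau$, and write $u_k$ for its value at $\tau=\tau_{k+1}$. Define
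\[
h(\zeta)=(|\zeta|-\varrho)_+,\qquad X_k=\sup_{\mathbb H}\,(|u_k|-\epsilon h)\ge\sup_{\cK}|u_k| .
\]
In stage $k$, the symbols $\bar m,\bar u,\bar X$ denote means over the $p$ blocks $H^{(i)}_{k-1}$. We take $k>k_0$, with $k_0$ a large constant. The constants $C$ below do not depend on $k_0$.

\emph{Step 1: a bound for arbitrary blocks.} For $\zeta\in\mathbb H$ put
\[
\theta=\tau/\tau_k,\qquad\hat m=\E_km,\qquad v=\E_ku,\qquad\omega=\theta\zeta+(1-\theta)\hat m .
\]
We use the standard derivation of approximate subordination \cite{PS}. Let $G_0$ be the resolvent of the direct sum at $E+\tau_k\omega$. Gaussian integration by parts gives
\[
\hat m-\bar m(\omega)=\frac{\tau_k-\tau}N\,\E_k\Bigl[(m-\hat m)\Tr G_0G+\frac{1_{\beta=1}}N\Tr G_0G^2\Bigr].
\]
Here $\|G_0\|,\|G\|\le C/\tau$ and $\Tr G^*G\le CN\im m/\tau$. With (\ref{conc}) this gives $|\hat m-\bar m(\omega)|\le C\im\hat m/W$. The function $m^0$ satisfies the same relation exactly. Subtracting,
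\begin{equation}\label{sub}
|v-\bar u(\omega)|\le C\sqrt\tau\,|v|+C(1+|v|)/W\le\epsilon|v|+C/W .
\end{equation}
By convexity $h(\omega)\le\theta h(\zeta)+|v|$. If $\omega\in\mathbb H$, then $|\bar u(\omega)|\le\bar X+\epsilon h(\omega)$.

If $\omega\notin\mathbb H$, then $\im\hat m<c_0$, so $\im\bar m(\omega)\le2c_0$. Also $\im\omega\ge c_0/p$. The ratio $\im\bar m(\omega)/\im\omega$ bounds $|\bar m'|$ and decreases with height. Hence $|\bar m'|\le2p$ on the vertical segment from $\omega$ to $\mathbb H$. The previous bound on $|\bar u(\omega)|$ therefore holds with an extra term $3pc_0=\epsilon\nu/2$. In this case
\[
\nu-c_0\le|\hat m-\fm|\le|v|+C\sqrt\tau\,|\zeta-\fm|,
\]
so for large $k_0$ the extra term is at most $\epsilon|v|+\epsilon h(\zeta)/100$. In both cases,
\begin{equation}\label{vb}
|v|\le1.04\,[\bar X+\epsilon(\theta+0.01)h(\zeta)]+C/W .
\end{equation}

As a function of the standard Gaussians in $V_k$, $m$ satisfies $|\nabla m|^2\le C\im m/W^2$. By (\ref{conc}), conditionally on the blocks,
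\[
\|m-\hat m\|_s\le C\bigl(\sqrt{s\im\hat m}/W+s/W^2\bigr).
\]
By analyticity and Harnack's inequality, the same bound holds for the supremum over a square of side $c_0/4$. Cover $\mathbb H$ by such squares and take $s=s_0+3\log(2+|\zeta|)$. Outside an event of probability $Ce^{-s_0}$ we obtain $|u-v|\le C(\sqrt{s(2+|v|)}/W+s/W^2)$ on all of $\mathbb H$.

So there is a variable $\xi\ge1$, with $\E_ke^{\lambda\xi}\le C_\lambda$ for $W\ge W_0(\lambda)$, such that $|u-v|\le\epsilon|v|+(\xi+Ch)/W$ on $\mathbb H$. Moreover $|u-v|\le\xi/W$ at the points of $\cK^+$ where $|v|\le1$. Combining with (\ref{vb}),
\begin{equation}\label{ub}
|u|\le1.1\bar X+\epsilon(\theta+0.1)h+\xi/W\ \text{ on }\mathbb H,\qquad X_k\le1.1\bar X+\xi/W .
\end{equation}

\emph{Step 2: linearization.} Take $\tau=\tau_{k+1}$. Put $Z=\bar X+\xi/W$, $\omega_*=\fm+(\zeta-\fm)/p$ and $e_k(\zeta)=u_k(\zeta)-\bar u(\omega_*)$. We claim that
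\begin{equation}\label{lin}
\sup_{\cK^+}|e_k|\le C(Z^2+\sqrt\tau Z+\xi/W),\qquad X_k\le\sup_{\cK^+}|u_k|+CZ^2 .
\end{equation}
For $\zeta\in\cK^+$, the disc of radius $\nu/4$ about $\omega_*$ lies in $\cK$. If $Z>\epsilon/4$, both bounds follow from (\ref{ub}).

If $Z\le\epsilon/4$, then (\ref{vb}) gives $|\omega-\omega_*|\le|v|+C\sqrt\tau\le\nu/8$. So $\omega\in\cK$, and (\ref{sub}) gives $|v|\le CZ$. Cauchy's estimate gives $|\bar u(\omega)-\bar u(\omega_*)|\le CZ(Z+\sqrt\tau)$. Together with (\ref{sub}) and $|u-v|\le\xi/W$, this proves the first bound. Outside $\cK^+$, (\ref{ub}) gives $|u_k|-\epsilon h\le1.1Z-0.4\epsilon<0$. This proves the second.

\emph{Step 3: induction.} We show that, for a suitable constant $A\ge1$,
\begin{equation}\label{ind}
\E e^{WX_k/A}\le2\qquad(k\ge k_0).
\end{equation}
At $k=k_0$ the spectral parameter $z$ is a fixed distance from the real axis. So $u_{k_0}$ is bounded, and only a bounded set of $\zeta$ matters in $X_{k_0}$. All $\E G_{xx}$ are equal, and integration by parts gives $1+z\,\E m+(1-\tau)(\E m)^2=O(1/W)$. One root of this quadratic is $m^0_\tau$, and the other has imaginary part below $-\im z$. Hence $\E u_{k_0}=O(1/W)$. By (\ref{conc}), $WX_{k_0}$ and $W\sup_{\cK^+}|u_{k_0}|$ are subgaussian, with constants depending on $k_0$. This gives (\ref{ind}) at $k_0$ for large $A$.

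Assume (\ref{ind}) up to $k-1$. By (\ref{ub}), $Z$ and $\sup_{\cK}|u|$ have $L^4$ norms at most $CA/W$ in stages $k_0+1,\dots,k$. Setting $e_{k_0}=u_{k_0}$, we have
\[
u_k(\zeta)=\sum_{j=k_0}^k\bigl\langle e_j(\fm+p^{j-k}(\zeta-\fm))\bigr\rangle ,
\]
where $\langle\cdot\rangle$ is the mean over the $p^{k-j}$ independent blocks of size $N_j$. Replacing the argument of $e_j$ by $\fm$ costs at most $Cp^{j-k}\sup_{\cK^+}|e_j|$. Taking the mean reduces the standard deviation of $e_j(\fm)$ by the factor $p^{(j-k)/2}$. Both factors are summable, so (\ref{lin}) gives
\begin{equation}\label{L2}
W\|X_k\|_2\le W|\E u_k(\fm)|+C_{k_0}+CA\sqrt{\tau_{k_0}}+CA^2/W .
\end{equation}

It remains to control $\mu(\tau)=\E u(\fm)$, which is continuous across stages. The heat equation gives, at $z=E+\tau\fm$,
\[
-\mu'(\tau)=\E\,\partial_zF,\qquad F=\tfrac12(m-\fm)^2+\frac{1_{\beta=1}}{2N}\,\partial_zm .
\]
For $\tau\ge W^{-2}$ we use Cauchy's estimates, which give $|\mu'|\le CA^2/(W^2\tau)+CA/(W\sqrt\tau)$.

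This bound is not integrable at $\tau=0$, so for $\tau<W^{-2}$ we argue differently. The function $F$ depends only on $H_{k,\tau}-z$. The diagonal entries are independent Gaussians with a common variance $\sigma^2\ge1/(2W)$. Integration by parts in these entries gives $\E\partial_zF=-\sigma^{-2}\E[F\Tr H_{k,\tau}]$. Hence
\[
|\mu'|\le\sqrt{2NW}\,\|F\|_2\le CA^2/(W\sqrt\tau).
\]
Integrating the two bounds,
\[
W|\E u_k(\fm)|\le C_{k_0}+CA\sqrt{\tau_{k_0}}+CA^2W^{-1}\log W .
\]

Put $\chi=WX_k/A$. By (\ref{L2}), $\E\chi$ is as small as we wish if we choose $k_0$, then $A$, then $W$ large. By (\ref{ub}) and the independence of the blocks, $\E e^{3\chi/2}\le C2^p$, because $1.65<p$. H\"older's inequality gives $\E e^\chi\le1+\E\chi e^\chi\le1+C(\E\chi)^{1/4}\le2$. This proves (\ref{ind}).

\emph{Step 4: summation over stages.} By (\ref{ub}),
\[
\E e^{\lambda WX_k}\le C_\lambda\bigl(\E e^{0.55\lambda WX_{k-1}}\bigr)^p .
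\]
A bounded number of iterations and (\ref{ind}) give $\E e^{\lambda WX_k}\le C_\lambda$ for all large $k$.

Along the nested blocks $H_k$, $\bar X_{k+1}\le0.55\bar X_k+\xi_k/W+\sum_{i=2}^pX_k^{(i)}$. Therefore
\[
\sum_{k=k_1}^n\bar X_k\le3\bar X_{k_1}+3\sum_{k=k_1}^{n-1}\Bigl(\frac{\xi_k}W+\sum_{i=2}^pX_k^{(i)}\Bigr).
\]
The blocks with $i\ge2$ are independent of the earlier stages, and the bound on $\xi_k$ holds conditionally on them. Finally, $\cE_k\le1.1\bar X_k+C/W$ once $\tau_k\le W^{-2}$. Successive conditioning completes the proof.
\end{proof}

\emph{A Hamilton--Jacobi equation.} Take $k\ge k_1$, with $N_{k_1-1}\ge r$. Let $\cL_k$ be the function $\cL$ of the matrix $H_k$. In stage $k$, let $\Psi(\tau,z)$ be the $\E_k$-average of the function $\cL$ of $H_{k,\tau}$. Then $\Psi(\tau_k)=\cL_{k-1}$ and $\Psi(\tau_{k+1})=\E_k\cL_k$.

By Lemma \ref{deriv}(b), $\partial_1\cL$ and $\partial_2\cL$ have conditional variance at most $Cr/(W\tau^2)$. The heat equation and Lemma \ref{deriv}(c) therefore give, for $z\in E+\tau\cK$,
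\[
-\partial_\tau\Psi=\re\fm\,\partial_1\Psi+\nu\,\partial_2\Psi+\frac{(\partial_2\Psi)^2-(\partial_1\Psi)^2-r^2/\eta^2}{4N}+O\Bigl(\frac r\tau\bigl(\cE_k+W^{-1}\bigr)\Bigr).
\]
Along a path with $z'(\tau)=\fm+w_1+iw_2$ this reads, with the same error,
\begin{gather}
-\frac{d\Psi}{d\tau}=-\ell(\eta)+N\Bigl(w_2-\frac{\partial_2\Psi}{2N}\Bigr)^2+Nw_1^2-N\Bigl(w_1+\frac{\partial_1\Psi}{2N}\Bigr)^2,\label{path}\\
\ell(\eta)=N(\eta'-\nu)^2+\frac{r^2}{4N\eta^2}.\notag
\end{gather}

\emph{The optimal path.} The convex action $\int\ell\,d\tau$ has an explicit self-similar critical point. Let $q=1+\beta r/2$, and define $a\in(0,1)$ by $\Phi_p'(a)=g(q-1)$. With
\[
s=a\log p,\qquad D=p^2+1-2p\cosh s,\qquad\alpha=(p-1)\nu/\sqrt D,
\]
this condition reads $r=2W\nu^2(p-1)^3\sinh s/D^2$. Let $b_\pm(\tau)$ be continuous, vanish at $0$, and have slope $\alpha e^{\pm ks}$ in stage $k$, for every $k\ge0$. Put $\eta_*=\sqrt{b_+b_-}$. Then
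\[
b_\pm(\tau_k)=\frac{\alpha(p-1)}{p-e^{\pm s}}\,e^{\pm ks}\tau_k,\qquad\eta_*(\tau_k)=\frac{\alpha^2}\nu\,\tau_k,\qquad N(b_+b_-'-b_-b_+')=r .
\]
Inside each stage it follows that $\eta_*'^2=\alpha^2+r^2/(4N^2\eta_*^2)$ and $\eta_*''=-r^2/(4N^2\eta_*^3)$. The latter is the Euler--Lagrange equation.

The slopes of $\eta_*$ just below and just above $\tau_k$ are $\alpha(p-\cosh s)/\sqrt D$ and $\alpha(p\cosh s-1)/\sqrt D$. Hence the momentum $2N(\eta_*'-\nu)$ is continuous. Since $r^2/(2N\eta_*^2)=\frac r2(\log(b_-/b_+))'$, the action of every stage is
\begin{equation}\label{action}
\cA=rs-W\Bigl(1-\frac1p\Bigr)(\alpha^2-\nu^2)=\frac{2\log p}{\beta g}\,\Phi_p^*\bigl(g(q-1)\bigr).
\end{equation}
By convexity, any Lipschitz path with $0<\eta\le C\tau$ on $[\tau_{n+1},\tau_{k_1}]$ satisfies
\begin{equation}\label{convex}
\int\ell(\eta)\,d\tau\ge\int\ell(\eta_*)\,d\tau+\bigl[2N(\eta_*'-\nu)(\eta-\eta_*)\bigr]_{\tau_{n+1}}^{\tau_{k_1}}\ge n\cA-C_W .
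\end{equation}
The Cauchy--Schwarz inequality gives $\eta_*\ge\alpha\tau\ge\nu\tau$. Also $\eta_*\le(\nu+Cr/W)\tau$, because $a\le Cr/W$ and $a$ stays away from $1$.

\medskip
\emph{Comparison.} For each realization we run two paths from $\tau_{n+1}$ up to $\tau_{k_1}$. Both start at $E+\tau_{n+1}\re\fm+i\eta_*(\tau_{n+1})$.

On the first path we take $\eta=\eta_*$ and $w_1=-\partial_1\Psi/2N$. The right side of (\ref{path}) is then at least $-\ell(\eta_*)$.

On the second path we take $w_1=0$ and $w_2=\max(\partial_2\Psi/2N,-\nu/2)$. Both paths have $\eta\ge\nu\tau/2$. Lemma \ref{deriv}(a) then gives
\begin{equation}\label{tube}
|z(\tau)-E-\tau\fm|\le C\tau r/W ,
\end{equation}
with $C$ independent of $\varrho$. We fix $\varrho$ so that both paths stay in $E+\tau\cK$. Lemma \ref{deriv}(a) also gives $\partial_2\Psi/2N\ge-(\nu+\cE_k)/2$. So on the second path
\[
0\le w_2-\partial_2\Psi/2N\le\min(\cE_k,\,r/(2N\eta)).
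\]
The right side of (\ref{path}) is there at most $-\ell(\eta)+Cr\cE_k/\tau$.

At the end of stage $k$ we add the fluctuation $\delta_k(\zeta)=(\cL_k-\E_k\cL_k)(E+\tau_{k+1}\zeta)$. By (\ref{tube}), its value on either path differs from $\delta_k(\fm)$ by at most $C(r/W)\sup_{\cK}|\nabla\delta_k|$. Moving the starting point to $E+i/R$ changes $\cL_n$ by at most $Cr$. At the other end, $|\cL_{k_1-1}|\le C_W\log(2+\|H_{k_1-1}\|)$. Integrating (\ref{path}) along both paths and using (\ref{convex}), we obtain for $\cL=\cL_n(E+i/R)$
\[
\Bigl|\cL+n\cA-\sum_{k=k_1}^n\delta_k(\fm)\Bigr|\le C_W\log(2+\|H_{k_1-1}\|)+\frac{Cr}W\sum_{k=k_1}^n\Bigl(1+W\cE_k+\sup_{\cK}|\nabla\delta_k|\Bigr).
\]

By Lemma \ref{deriv}(b) and (\ref{conc}), $\delta_k(\zeta)$ and its $\zeta$-derivatives up to order three are conditionally centred and subgaussian, with variance parameter $Cr/W$. Thus $\E_ke^{\lambda\delta_k(\fm)}\le e^{C\lambda^2r/W}$. By Sobolev's inequality, $\sup_{\cK}|\nabla\delta_k|$ has bounded conditional exponential moments. Now use H\"older's inequality, Lemma \ref{law}, and the concavity of $x\mapsto x^{r/(KW)}$. They give
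\begin{equation}\label{mgf}
\E\,e^{\lambda(\cL+n\cA)}\le C_We^{Cnr/W}\qquad(|\lambda|\le1).
\end{equation}

\emph{Return to the wave-functions.} To apply Lemma \ref{transfer}(b) at fixed $W$, we need $\|Y\|$ to be tight as $n\to\infty$. Let $G'=(H'-E)^{-1}$, $d_x=\max_{i\in\Lambda}S_{ix}$ and $T=d^{1/2}G'd^{1/2}$. Note that $\sum_xd_x^{3/4}\le C_W$.

Given $H'$, each entry of $B^*G'B$ has mean of modulus at most $\sum_xd_x|G'_{xx}|$, and variance at most $2\Tr T^2$. Averaging over $H_{xx}$ gives $\E|G'_{xx}|^{3/4}\le C_W$, so the first quantity is tight.

The diagonal entries of $T^{-1}$ are independent, with densities at most $C_Wd_x$. Spectral averaging \cite{AW} bounds the mean number of eigenvalues in an interval by its length times the sum of these densities. So the mean number of eigenvalues of $T$ of modulus above $y$ is at most $C_W/y$, for all $y>0$. Hence $\|T\|$ is tight and $\E\Tr\min(T^2,1)\le C_W$. Thus $\Tr T^2$ is tight, and so is $\|Y\|$.

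Apply Lemma \ref{transfer} at fixed $W$, allowing its constants to depend on $W$. For part (a) use (\ref{mgf}) with $\lambda=-\beta/2$. For part (b) use (\ref{mgf}) with $\lambda=1$ and Markov's inequality. Let $n\to\infty$, and then let the parameter $\epsilon$ of that lemma tend to zero. By (\ref{action}),
\[
-\Delta_q^\pm=f(q)+O(gq),\qquad f(q)=g^{-1}\Phi_p^*(g(q-1)),\qquad q=1+\beta r/2 .
\]
The function $-\Delta_q(R)$ is convex in $q$ by H\"older's inequality, and $0\le f''\le Cg$. Also $-\Delta_1^\pm\le0=f(1)$, because $I_1\le C\sqrt W$. For an intermediate $q$, interpolation between the neighbouring points gives the upper bound. Extrapolation from the next two points gives the lower bound. Finally, replacing $q-1$ by $q$ in $f$ costs $O(gq)$. Since $K$ was arbitrary, we have proved the following.

\begin{theorem}\label{thmU}
Fix an integer $p\ge2$, $E_0<2$ and $K>0$. There are $C$ and $W_0$ such that the critical ultrametric ensemble satisfies
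\[
\Bigl|\Delta_q^\pm+\frac1g\,\Phi_p^*(gq)\Bigr|\le Cgq
\]
for $\beta\in\{1,2\}$, every fixed $W\ge W_0$, every $|E|\le E_0$ and every real $q\in[1,K/g]$.
\end{theorem}

The main term is of order $gq^2$, so the relative error is $O(1/q)$. The case $q=1$ shows that dividing $I_q$ by the density of states $I_1$ does not change the statement.

\section{Non-parabolic corrections and non-universality}

Each function in (\ref{Phi}) has the expansion $\Phi(a)=a^2/4+ya^4/2+O(a^6)$. Therefore $\Phi^*(\kappa)=\kappa^2-8y\kappa^4+O(\kappa^6)$, with
\begin{equation}\label{y}
y_{\rm pl}=\frac{\pi^2}{24},\qquad y_p=\frac{p^2+10p+1}{24(p-1)^2}\,\log^2p .
\end{equation}
The quadratic term is the same in all the models. For the ultrametric ensemble, Theorem \ref{thmU} gives, for $1\le q\le1/g$,
\[
\Delta_q^\pm=gq(1-q)+8y_p\,g^3q^2(1-q)^2+O(gq+g^5q^6).
\]
The quartic term dominates the error when $W^{2/3}\ll q\ll W$. For $\beta=2$ it equals $y_pt^3q^2(1-q)^2$, which is the form found in \cite{ROF}. For $\beta=1$ it is eight times larger at equal $t$. The fitted values (\ref{rof}) lie below $y_{\rm pl}$ and $y_2$ by $1.1$ and $1.8$ of their quoted errors.

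With $x=\frac12\log p$ we can write $y_p=x^2/6+x^2/(2\sinh^2x)$. Its derivative in $x$ has the sign of $\sinh^3x+3\sinh x-3x\cosh x$. This expression vanishes at $0$ and has derivative $3\sinh x\,(\sinh x\cosh x-x)>0$. Hence
\[
y_{\rm pl}<\tfrac12<y_2<y_3<\cdots
\]
A change of coupling replaces $\Phi^*(\kappa)$ by $\lambda^{-1}\Phi^*(\lambda\kappa)$. Matching the quadratic terms forces $\lambda=1$, and the quartic terms then disagree. So no two of the limiting spectra are equivalent. For the ultrametric ensembles the conclusion holds at fixed bandwidths.

\begin{corollary}
Let $p\ne p'$ and $E_0<2$. Consider two critical ultrametric ensembles with branching numbers $p$ and $p'$, each with $\beta\in\{1,2\}$ and with an energy in $[-E_0,E_0]$. If both bandwidths exceed a constant $W_0(p,p',E_0)$, then their intervals $[\Delta_q^-,\Delta_q^+]$ are disjoint for some $q$.
\end{corollary}

\begin{proof}
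Otherwise there is a sequence of counterexamples with $g,g'\to0$. Passing to a subsequence, and exchanging the ensembles if necessary, we may assume $g'/g\to\lambda\in[0,1]$. Theorem \ref{thmU} at $q=\kappa/g$ gives $\Phi_p^*(\kappa)=\lambda^{-1}\Phi_{p'}^*(\lambda\kappa)$ for $0<\kappa\le1$. The right side is read as zero if $\lambda=0$. This forces $\lambda=1$ and $y_p=y_{p'}$, a contradiction.
\end{proof}

\section*{Conclusion}

For moments of order comparable to the bandwidth, the parabola is replaced by the Legendre transform of an elementary function that depends on the model. For ultrametric matrices of large fixed bandwidth, this proves the non-parabolicity and the model dependence that \cite{ROF} inferred from three orders of $\sigma$-model perturbation theory. It also gives the quartic coefficients (\ref{y}) exactly.

Three points remain open here. For PLBRM we have treated only $E=0$, and we have not exchanged the limits $W\to\infty$ and $R\to\infty$. For the ultrametric ensemble we bound both $\Delta_q^+$ and $\Delta_q^-$, but we do not prove that they coincide. Finally, the error $O(gq)$ is too large to resolve the expansion at fixed $q$, so the second-order terms computed in \cite{ROF} for $\beta=1$ lie beyond our estimates.

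\end{document}
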